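# Learning Slowly from Precise Manipulable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a track record undo the information loss caused by gaming? I repeat the linear model of Frankel and Kartik (2022). An agent has a persistent natural action and a persistent gaming ability, his actions are observed with noise, and a designer without commitment uses the whole record to estimate his natural action. She learns it eventually. But when the two traits are nonnegatively correlated and noise is small, the time this takes is *inversely* proportional to the noise variance, in every linear fixed point with positive incentives. In the small-noise limit, her loss starts at its one-period level and declines along a straight line. Gaming stays at its one-period level until that line reaches zero, and then stops abruptly.

*JEL Classification:* C73; D82; D83

*Keywords:* Gaming; Muddled Information; Speed of Learning

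## 1. Introduction

A lender sees years of a borrower's credit reports. A sales platform sees a seller's ratings month after month, and a search engine crawls the same website every day. Each of these observations can be gamed, and some agents are persistently better at gaming than others. How long a record does a designer need before she can tell quality from skill at gaming?

Frankel and Kartik (2022) study the case of a single observation. An agent with *natural action* $\eta$ and *gaming ability* $\gamma$ generates the datum $\eta+m\beta\gamma$, where $\beta$ is the sensitivity of his allocation to the datum and $m$ measures manipulability. The designer wants to match the allocation to $\eta$. Without commitment she settles at a *fixed point* $\beta^{\mathrm{fp}}$, a sensitivity equal to the regression coefficient in the data it induces. She loses accuracy because one number cannot reveal two traits.

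That reasoning suggests that two numbers should suffice. If the agent is measured precisely on two occasions, and his incentives differ between them, then the designer can solve for $\eta$. Incentives might well be expected to differ, since the first entry in a record ordinarily matters more than the hundredth.

This paper shows that the suggestion fails. I repeat the model with a persistent type, add measurement noise of variance $\nu$, and let each allocation be the best linear estimate of $\eta$ from the entire record. The agent has discount factor $\delta<1$. For every $\nu>0$ the designer learns $\eta$ in the long run, and asymptotically as fast as she would from unmanipulated data.

The main result describes the wait. Suppose the one-period model has a unique positive fixed point, as it does when $\eta$ and $\gamma$ are nonnegatively correlated, and let $\mathcal L(\beta^{\mathrm{fp}})$ be the loss there. As $\nu\to0$, in every fixed point of the repeated model with positive incentives, the loss at date $t$ is uniformly close to

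$$
\max\left\{0,\ \mathcal L(\beta^{\mathrm{fp}})-(1-\delta)^2(\beta^{\mathrm{fp}})^2\,\nu\, t\right\}.
$$

The noise variance *multiplies* time. Making precise data ten times as precise makes the wait about ten times as long. Moreover, the agent keeps gaming at the one-period intensity even when most of the designer's uncertainty has been resolved. He then stops within a number of periods that stays bounded as $\nu\to0$.

Two further results concern remedies. First, with nonnegative correlation, known variation in manipulability over time does not prevent the long wait if it spans less than a factor of four. The designer's own regression weights cancel the variation. Second, a designer with commitment can learn $\eta$ at once. But if she discounts as the agent does, no linear use of the record gives her a lower average loss than the noiseless one-period commitment optimum.

**Related Literature.** The two-trait model of gaming comes from Prendergast and Topel (1996), Fischer and Verrecchia (2000), Bénabou and Tirole (2006), and Frankel and Kartik (2019). Frankel and Kartik (2022) and Ball (2025) compare commitment with ex-post optimal use of the data. Ball allows many features, but there is still one round of data. Frankel and Kartik (2022, Remark 3) observe that a fixed point can be almost worthless when the traits are almost perfectly negatively correlated. That observation is my starting point, because one precise datum leaves the designer with just such a posterior.

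The closest dynamic paper is Ekmekci, Gorno, Maestri, Sun, and Wei (2022). They study a stopping game with two types, one of which can mimic the other at a cost. When stopping opportunities are frequent enough, the principal's payoff tends to its no-information level as noise vanishes. The idea that precision can inhibit learning by provoking manipulation is thus already in their work. Here types are two-dimensional and all of them respond to incentives, so that part of the information arrives immediately and the rest is delayed. The contribution is to determine the limiting time path: the level at which learning stalls, the rate at which it proceeds, and when and how gaming ends. I know of no earlier result of this kind for the two-trait model.

In Holmström (1999) the cost of effort is known, the market subtracts equilibrium effort, and precision speeds learning. Beyer, Guttman, and Marinovic (2019) study the time series of reporting bias when a manager's incentives are uncertain and earnings keep receiving shocks. Bonatti and Cisternas (2020) and Hörner and Lambert (2021) ask how a designed score should weight the past. That noise may be needed for information to be produced recalls Grossman and Stiglitz (1980). A linearly declining posterior variance appears in Kyle (1985), where its slope does not depend on the amount of noise. My commitment result is in the spirit of Baron and Besanko (1984), for whom repeating the static contract is optimal under a persistent type.

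## 2. Model

### 2.1. The Environment

An agent has a type $(\eta,\gamma)$ that is fixed over time. The variances $\sigma_\eta^2$ and $\sigma_\gamma^2$ are positive and finite, and the correlation is $\rho\in(-1,1)$. At each date $t=1,2,\dots$ he takes an action $x_t\in\mathbb R$, and the designer observes

$$z_t=x_t+\varepsilon_t .$$

The errors $\varepsilon_t$ are i.i.d. with mean zero and variance $\nu>0$, and are independent of the type. The designer then chooses an allocation $y_t$. Her loss at date $t$ is

$$L_t\equiv\mathbb E[(y_t-\eta)^2].$$

### 2.2. Linearity Assumptions

A *policy* is a sequence of linear rules with uniformly bounded slopes:

$$y_t=b_{t0}+\sum_{s=1}^t b_{ts}z_s. \tag{1}$$

Given parameters $m>0$ and $\delta\in[0,1)$, the agent responds with

$$x_s=\eta+mB_s\gamma,\qquad\text{where}\quad B_s\equiv\sum_{t\ge s}\delta^{t-s}b_{ts}. \tag{2}$$

I call $B_s$ the *incentive* at date $s$. It is the discounted allocation bought by one more unit of $x_s$. The response (2) is optimal after every history for an agent with discount factor $\delta$ and flow payoff $m\gamma y_t-(x_t-\eta)^2/2$. For $\gamma>0$ this payoff is equivalent to $y_t-(x_t-\eta)^2/(2m\gamma)$.

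### 2.3. Fixed Points

A policy is a *fixed point* if, under the response it induces, each $y_t$ is the best linear predictor of $\eta$ from $z_1,\dots,z_t$. It is *positive* if $B_t>0$ for all $t$. Like Frankel and Kartik, I focus on positive fixed points.

Fixed points describe a designer who cannot commit, or a competitive market. If the type and the errors are normal, best linear predictors are conditional expectations. A fixed point is then an equilibrium even when both sides may use nonlinear strategies. None of the results requires normality.

### 2.4. Preliminaries

#### 2.4.1. The one-period benchmark

Let $k\equiv m\sigma_\gamma/\sigma_\eta$. With one period, no noise, and sensitivity $b$, the regression coefficient of $\eta$ on the action and the loss under the best intercept are

$$\hat\beta(b)=\frac{1+\rho kb}{1+2\rho kb+k^2b^2},\qquad \mathcal L(b)=\mathrm{Var}\big((b-1)\eta+mb^2\gamma\big).$$

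A *static fixed point* solves $\hat\beta(b)=b$. The difference $b-\hat\beta(b)$ has the sign of

$$\varphi(b)\equiv k^2b^3+2\rho kb^2+(1-\rho k)b-1. \tag{3}$$

I use two results of Frankel and Kartik (2022, Propositions 1 and 2). First, a positive static fixed point exists, and if $\rho\ge0$ it is unique and lies in $(0,1)$. Second, $\mathcal L$ has a unique minimizer $\beta^*$, which is positive and smaller than every positive static fixed point.

#### 2.4.2. Regression of the type on the record

Let $\Sigma$ be the covariance matrix of $(\eta,m\gamma)$, let $e_1,e_2$ be the unit vectors, and put $h_t\equiv(1,B_t)^\top$. By standard least-squares formulas, the best linear predictor of $(\eta,m\gamma)$ at date $t$ has error covariance $V_t$, and the predictor of $\eta$ has weights $b_{ts}$, where

$$V_t^{-1}=\Sigma^{-1}+\frac1\nu\sum_{s=1}^t h_sh_s^\top,\qquad b_{ts}=\frac{h_s^\top V_te_1}{\nu}. \tag{4}$$

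Three numbers summarize $V_t$:

$$n_t\equiv n_0+t,\qquad \bar B_t\equiv\frac{n_0\bar B_0+B_1+\dots+B_t}{n_t},\qquad G_t\equiv(V_t)_{22}.$$

Here $n_0\equiv\nu/(\sigma_\eta^2(1-\rho^2))$ and $\bar B_0\equiv-\rho/k$. Thus $\bar B_t$ is essentially the average past incentive, and $G_t$ is the remaining uncertainty about $m\gamma$. The first row of $V_t^{-1}$ is $(n_t/\nu)(1,\bar B_t)$. Inverting gives $V_t$, and hence the loss from the best linear predictor:

$$V_t=\frac{\nu}{n_t}e_1e_1^\top+G_t\begin{pmatrix}\bar B_t\\-1\end{pmatrix}\begin{pmatrix}\bar B_t\\-1\end{pmatrix}^{\!\top},\qquad L_t=\frac\nu{n_t}+\bar B_t^2G_t. \tag{5}$$

Let $g_t\equiv\bar B_{t-1}-B_t$ be the gap between past and current incentives. Then (4) yields

$$\bar B_t=\bar B_{t-1}-\frac{g_t}{n_t},\qquad \frac1{G_t}=\frac1{G_{t-1}}+\frac{n_{t-1}}{n_t}\,\frac{g_t^2}{\nu}. \tag{6}$$

So the designer learns about gaming ability from changes in incentives. Both $G_t$ and $L_t$ are nonincreasing.

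#### 2.4.3. The long run

**Proposition 1.** *For every $\nu>0$ there is a positive fixed point. In every fixed point, $B_t\to0$ and $tL_t\to\nu$ as $t\to\infty$.*

Without manipulation the loss would be $(1/\sigma_\eta^2+t/\nu)^{-1}$, which is also asymptotic to $\nu/t$. Judged by the asymptotic rate alone, gaming is harmless and precision is good.

## 3. Analysis

### 3.1. Main Result

When the positive static fixed point $\beta^{\mathrm{fp}}$ is unique, define

$$T_\nu\equiv\frac{\mathcal L(\beta^{\mathrm{fp}})}{(1-\delta)^2(\beta^{\mathrm{fp}})^2\,\nu}.$$

All parameters other than $\nu$ are held fixed. The symbol $o(1)$ denotes a term that tends to zero with $\nu$, uniformly over dates and over positive fixed points.

**Proposition 2.** *Assume there is a unique positive static fixed point, as holds when $\rho\ge0$. There is a constant $K$ such that, as $\nu\to0$, every positive fixed point has the following properties.*

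1. *At every date $t\ge1$,*
$$L_t=\mathcal L(\beta^{\mathrm{fp}})\,\max\{0,\ 1-t/T_\nu\}+o(1).$$

2. *There is a date $\tau$ with $\tau/T_\nu=1+o(1)$ such that*
$$|B_t-\beta^{\mathrm{fp}}|\le\frac{K}{\tau-t}+o(1)\ \text{ for }t<\tau,\qquad B_t\le\frac K{t-\tau}+o(1)\ \text{ for }t>\tau .$$

For example, let $m=\sigma_\eta=\sigma_\gamma=1$ and $\rho=0$. Then $\beta^{\mathrm{fp}}\approx0.68$ and $\mathcal L(\beta^{\mathrm{fp}})\approx0.32$. With $\delta=0.9$ we get $T_\nu\approx68/\nu$. A single unmanipulated observation would bring the loss below $\nu$. With manipulation and small $\nu$, it takes about $34/\nu$ observations to bring it down to $0.16$.

To see the logic, first take $\delta=0$ and ignore the noise. The first datum is $z_1=\eta+m\beta\gamma$, with $\beta=\beta^{\mathrm{fp}}$. Suppose the second incentive were some $B\ne\beta$. The designer would then recover

$$\eta=\frac{\beta z_2-Bz_1}{\beta-B}.$$

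Her weight on $z_2$ is the agent's incentive, so we would need $B=\beta/(\beta-B)$, or

$$B^2-\beta B+\beta=0. \tag{7}$$

This has no real solution when $0<\beta<4$, and a unique positive static fixed point always lies in that range. Thus no incentive that would reveal the type is consistent with the way the designer would use the revelation. With small noise, the incentive must stay so close to its past level that the noise hides the difference.

The speed of learning follows. Since the agent nearly repeats his action, the surprise in a new datum is almost pure noise and has variance close to $\nu$. To sustain the incentive $\beta$, the designer must put weight about $(1-\delta)\beta$ on that datum, now and in the near future. A least-squares forecaster reduces her loss by the squared weight times the variance of the surprise. That is $(1-\delta)^2\beta^2\nu$ per period.

The proof must deal with forward-looking agents, for whom each incentive depends on all future regressions. It must also prevent small errors from accumulating over order $1/\nu$ periods. The key step is an exact identity.

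**Lemma 1.** *In any fixed point and at any date $s\ge1$,*

$$G_{s-1}\,Q_s\,g_s=\nu\left(B_s-\frac{R_s}{n_{s-1}}\right),$$

*where*

$$Q_s\equiv\sum_{t\ge s}\delta^{t-s}\big(B_t^2-\bar B_{s-1}B_t+\bar B_{s-1}\big),\qquad R_s\equiv\sum_{t\ge s}\delta^{t-s}(1-B_t).$$

Each term of $Q_s$ is the quadratic in (7). So $Q_s$ is bounded away from zero while $\bar B_{s-1}$ stays in a compact subset of $(0,4)$, *whatever future incentives are*. Once the record is long, the gap $g_s$ is therefore of order $\nu/G_{s-1}$. This explains the abrupt ending. The gap is negligible until $G$ is of order $\nu$, and $G$ falls by order $\nu$ in each period.

### 3.2. Comparative Statics

The waiting time $T_\nu$ increases in the precision of the data and in the agent's patience. When $\rho=0$, we have $\mathcal L(\beta^{\mathrm{fp}})=\sigma_\eta^2(1-\beta^{\mathrm{fp}})$, and (3) shows that $\beta^{\mathrm{fp}}$ decreases in $k$. In that case $T_\nu$ also increases in $m$ and $\sigma_\gamma$.

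Propositions 1 and 2 together show that long records and precise data are not substitutes. Under the assumption of Proposition 2, along any selection of positive fixed points,

$$\lim_{\nu\to0}\lim_{t\to\infty}L_t=0,\qquad\text{whereas}\qquad \lim_{\nu\to0}L_t=\mathcal L(\beta^{\mathrm{fp}})\ \text{ for every }t. \tag{8}$$

Now fix any noise level $\nu_0$, however large, and a fixed point at that level. At each sufficiently late date its loss is below $\mathcal L(\beta^{\mathrm{fp}})$. So at that date, all sufficiently precise data produce a *less* accurate allocation. Likewise, a designer whose own discount factor is close enough to one strictly prefers noise $\nu_0$ to all sufficiently small noise levels.

## 4. Discussion

### 4.1. Commitment

The delay arises because the designer cannot commit. The policy with $y_1=-\delta z_1/(1-\delta)$ and $y_t=z_1$ thereafter makes every incentive zero, and gives $L_t=\nu$ for all $t\ge2$. But it sacrifices accuracy in the first period. For a designer who shares the agent's discount factor, such schemes cannot beat the noiseless one-period optimum.

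**Proposition 3.** *For any $\nu>0$, every policy of the form (1) satisfies*

$$(1-\delta)\sum_{t\ge1}\delta^{t-1}L_t\ \ge\ \mathcal L(\beta^*).$$

*The memoryless policy $y_t=\beta^*z_t+\text{constant}$, with the best constant, attains $\mathcal L(\beta^*)+(\beta^*)^2\nu$.*

As noise vanishes, the best discounted loss under commitment thus tends to $\mathcal L(\beta^*)$. Under the assumption of Proposition 2, the discounted loss in positive fixed points tends to $\mathcal L(\beta^{\mathrm{fp}})$, by (8). The two losses that Frankel and Kartik compare are therefore also the relevant ones for a designer with precise data and unlimited memory.

### 4.2. Varying Manipulability

One might hope to force variation in gaming by making some measurements harder to manipulate than others. Let manipulability follow a known positive sequence $m_t$, so that $x_s=\eta+m_s\gamma\sum_{t\ge s}\delta^{t-s}b_{ts}$. Define

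$$\frac1m\equiv(1-\delta)\sum_{t\ge1}\frac{\delta^{t-1}}{m_t},\qquad \lambda_t\equiv\frac m{m_t},\qquad S_t\equiv\sum_{s=1}^t\lambda_s^2 .$$

Now let $B_t$ be defined by $x_t=\eta+mB_t\gamma$, and compute $\beta^{\mathrm{fp}}$, $\mathcal L$, and $T_\nu$ at the harmonic mean $m$.

**Proposition 4.** *Assume $\rho\ge0$ and $\sup_t m_t<4\inf_t m_t$. Then Proposition 1 continues to hold. So does Proposition 2, with $t/T_\nu$ and $\tau/T_\nu$ replaced by $S_t/T_\nu$ and $S_\tau/T_\nu$.*

Under a constant nonzero sensitivity, two precise measurements with different $m_t$ would reveal the type. In a positive fixed point, until shortly before $\tau$, the discounted weight on $z_t$ is instead close to $m\beta^{\mathrm{fp}}/m_t$. The designer relies more on the measurements that are harder to game, and does so just enough to equalize gaming across them.

### 4.3. Multiple Static Fixed Points

Some restriction like the one in Proposition 2 is needed. Strong negative correlation can produce a static fixed point above four, at which (7) has solutions.

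**Proposition 5.** *Let manipulability be constant, $\delta=0$, and $\varphi(4)<0$, as holds for $k=0.2$ and $\rho=-0.999$. Then there are positive fixed points along which $L_2\to0$ as $\nu\to0$.*

## 5. Conclusion

A track record separates quality from gaming ability to the extent that gaming varies along it. Under the conditions of Proposition 2, a designer who uses precise data ex-post optimally leaves almost no such variation, and her rate of learning is proportional to the noise variance. The one-period model then remains a good description of behavior for a long time.

The analysis concerns linear policies and permanent types. The main result covers positive fixed points as noise vanishes at a given discount factor. Whether nonlinear equilibria can reveal the type faster, and what happens when types drift, remain open.

## Appendix: Proofs

Sections A.1–A.3 treat the model of Section 4.2, in which (4)–(6) are unchanged and

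$$\lambda_sB_s=\sum_{t\ge s}\delta^{t-s}b_{ts},\qquad (1-\delta)\sum_{t\ge1}\delta^{t-1}\lambda_t=1. \tag{A.1}$$

The main model is the case $\lambda_t\equiv1$. Write $\lambda_{\min}>0$ and $\lambda_{\max}<\infty$ for the infimum and supremum of the $\lambda_t$.

By (4) and (5), the regression weights are

$$b_{ts}=\frac{L_t-\bar B_tG_tB_s}{\nu}=\frac1{n_t}+\frac{\bar B_tG_t(\bar B_t-B_s)}{\nu}. \tag{A.2}$$

Let $C_s\equiv\sum_{t\ge s}\delta^{t-s}\bar B_tG_t$. In a fixed point, (A.1) and (A.2) give

$$B_s(\nu\lambda_s+C_s)=\sum_{t\ge s}\delta^{t-s}L_t\le\frac{L_s}{1-\delta}. \tag{A.3}$$

Since slopes are bounded, so are $B_t$ and $\bar B_t$, and all discounted sums below converge absolutely.

### A.1. Proof of Lemma 1

For $t\ge s$, equation (4) gives

$$V_{s-1}^{-1}V_te_1=e_1-(V_t^{-1}-V_{s-1}^{-1})V_te_1=e_1-\sum_{u=s}^tb_{tu}h_u .$$

Multiply by $\delta^{t-s}$, sum over $t\ge s$, exchange the sums, and apply (A.1):

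$$\sum_{t\ge s}\delta^{t-s}V_te_1=V_{s-1}\sum_{t\ge s}\delta^{t-s}(e_1-\lambda_tB_th_t). \tag{A.4}$$

Extend the definitions in the lemma by

$$Q_s\equiv\sum_{t\ge s}\delta^{t-s}\big[\bar B_{s-1}+\lambda_tB_t(B_t-\bar B_{s-1})\big],\qquad R_s\equiv\sum_{t\ge s}\delta^{t-s}(1-\lambda_tB_t).$$

By (5), the right side of (A.4) equals

$$\frac{\nu R_s}{n_{s-1}}e_1+G_{s-1}Q_s\begin{pmatrix}\bar B_{s-1}\\-1\end{pmatrix}.$$

The left side has second coordinate $-C_s$, and its inner product with $h_s$ is $\nu\lambda_sB_s$. Hence

$$C_s=G_{s-1}Q_s,\qquad G_{s-1}Q_sg_s=\nu w_s,\qquad\text{where } w_s\equiv\lambda_sB_s-\frac{R_s}{n_{s-1}}. \tag{A.5}$$

This proves the lemma. ∎

Two consequences will be used below. Completing the square in each term of $Q_s$ gives

$$Q_s\ge\frac{\bar B_{s-1}(1-\lambda_{\max}\bar B_{s-1}/4)}{1-\delta}. \tag{A.6}$$

If $Q_s\ne0$, then (6) and (A.5) give

$$G_{s-1}-G_s=\nu\,\frac{G_s}{G_{s-1}}\,\frac{n_{s-1}}{n_s}\left(\frac{w_s}{Q_s}\right)^2. \tag{A.7}$$

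### A.2. Proof of Proposition 1

*Existence.* For any sequence $B$, let $b_{ts}(B)$ be the weights in (4). The best linear predictor satisfies $\nu b_{ts}^2\le\mathrm{Var}(y_t)\le\sigma_\eta^2$. Put $M\equiv\sigma_\eta/((1-\delta)\lambda_{\min}\sqrt\nu)$. Then

$$\Phi(B)_s\equiv\max\Big\{0,\ \lambda_s^{-1}\sum_{t\ge s}\delta^{t-s}b_{ts}(B)\Big\}$$

maps $[0,M]^{\mathbb N}$ into itself. Each $b_{ts}$ is a continuous function of finitely many coordinates, and the series converges uniformly. So $\Phi$ is continuous in the product topology.

By the Schauder–Tychonoff theorem, $\Phi(B)=B$ for some $B$. If $B_s=0$, then (A.2) gives $b_{ts}=L_t/\nu>0$ for all $t\ge s$, so $\Phi(B)_s>0$, a contradiction. Hence every $B_s$ is positive and (A.1) holds.

*The long run.* Fix $\nu$ and a fixed point. If $G_t\to0$, then $L_t\to0$ by (5). Otherwise $G_t$ has a positive limit, and (6) implies $g_t\to0$. Since $Q_t$ and $R_t$ are bounded, (A.5) then gives $B_t\to0$. So $\bar B_t\to0$, and again $L_t\to0$.

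Because $|\bar B_tG_t|\le\sqrt{L_tG_0}$, both $\bar B_tG_t$ and $C_t$ tend to zero. By (A.3), for large $t$ the incentive $B_t$ is positive and at most a constant times $L_t$. Thus $B_t\to0$, and (A.2) gives $b_{tt}\ge L_t/(2\nu)$ for large $t$.

Orthogonality of the regression residual gives

$$L_{t-1}-L_t=\mathbb E[(y_t-y_{t-1})^2]\ge\nu b_{tt}^2 .$$

Therefore $\sum L_t^2<\infty$, and so $\sum B_t^2<\infty$. For any $N$, the Cauchy–Schwarz inequality yields

$$\limsup_{t\to\infty}\frac1t\Big(\sum_{s\le t}B_s\Big)^2\le\sum_{s>N}B_s^2 .$$

Letting $N\to\infty$ shows that $t\bar B_t^2\to0$. By (5), $tL_t\to\nu$. ∎

### A.3. Proof of Propositions 2 and 4

Write $\beta\equiv\beta^{\mathrm{fp}}$. We are in one of two cases:

- **(a)** $\lambda_t\equiv1$, and $\beta$ is the only positive root of $\varphi$;
- **(b)** $\rho\ge0$, and $\lambda_{\max}<4\lambda_{\min}$.

Throughout, $\nu$ is small and the fixed point is positive. The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $\nu$, the date, or the fixed point.

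**Step 1: $\beta<4/\lambda_{\max}$.**

In case (b), $\beta<1$ and $\lambda_{\max}<4\lambda_{\min}\le4$.

In case (a), $\varphi(b)$ is strictly increasing in $\rho$ when $b>1/2$. Comparing with $\rho=-1$ gives

$$\varphi(b)>(kb-1)(kb^2-b+1)\qquad\text{for }b>1/2 .$$

The right side is nonnegative at $b=2$ if $k\le1/4$, and at $b=4$ if $k\ge1/4$. Since $\varphi(0)<0$, there is a root in $(0,4)$, and it must be $\beta$.

**Step 2: $B_t$ and $|\bar B_t|$ are at most $K$.**

Take $\nu$ small enough that $n_0\le1$, and let $M\equiv\sup_tB_t<\infty$. Suppose $M>|\bar B_0|$. For small $\epsilon>0$, choose $s$ with $B_s>M-\epsilon>|\bar B_0|$. Positivity of the incentives gives $0<\bar B_t\le M$ for all $t\ge s$. By (A.2), $b_{ts}\le1+MG_0\epsilon/\nu$, so

$$\lambda_{\min}(M-\epsilon)\le\frac{1+MG_0\epsilon/\nu}{1-\delta}.$$

Let $\epsilon\to0$ with $\nu$ fixed. In all cases, then,

$$M\le\max\left\{|\bar B_0|,\ \frac1{(1-\delta)\lambda_{\min}}\right\}.$$

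The same bound applies to the weighted average $|\bar B_t|$.

**Step 3: $B_1\to\beta$, $\bar B_1\to\beta$, and $G_1\to\mathcal L(\beta)/\beta^2$.**

Take any sequence of positive fixed points with $\nu\to0$. By Step 2 and a diagonal argument, pass to a subsequence along which $B_t\to B_t^0$ and $G_t\to G_t^0$ for every $t$. Step 2 also allows limits to be taken inside the discounted sums. Let $b\equiv B_1^0\ge0$. Since $n_0\to0$, we have $\bar B_1\to b$. Equation (6) gives

$$G_1^0=\frac{\sigma_\eta^2k^2(1-\rho^2)}{1+2\rho kb+k^2b^2}>0 . \tag{A.8}$$

The number $b^2G_1^0$ is the residual variance from regressing $\eta$ on $\eta+mb\gamma$, which is $\mathcal L(\beta)$ when $b=\beta$. So it suffices to show that $b=\beta$.

Suppose first that $\delta=0$, or that $B_t^0=b$ for all $t$. Take the inner product of (A.4) at $s=1$ with $h_1$. The left side is $\nu\lambda_1B_1\to0$. With $h\equiv(1,b)^\top$, the normalization in (A.1) gives $h^\top\Sigma(e_1-bh)=0$ in the limit. This says that $\hat\beta(b)=b$, so $b=\beta$.

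The remaining possibility is that $\delta>0$ and there is a first date $N\ge2$ with $B_N^0\ne b$. I show that this cannot occur. If it does, then $\bar B_t\to b$ for $1\le t<N$. Also $g_N$ has a nonzero limit, so (6) gives $G_t^0=0$ for all $t\ge N$.

*A lower bound on $b$.* The limit of the identity $C_2=G_1Q_2$ is

$$b\sum_{t=2}^{N-1}\delta^{t-2}\frac{G_t^0}{G_1^0}=b\sum_{t=2}^{N-1}\delta^{t-2}+\sum_{t\ge N}\delta^{t-2}\big[b+\lambda_tB_t^0(B_t^0-b)\big].$$

As $G_t^0\le G_1^0$, the last sum is nonpositive. If $b=0$, this forces $B_N^0=0$, contrary to the choice of $N$. So $b>0$. Each bracket is at least $b(1-\lambda_{\max}b/4)$, and therefore

$$b\ge4/\lambda_{\max}. \tag{A.9}$$

*An upper bound on $b$.* Multiply (A.4) at $s=1$ by $-e_2^\top\Sigma^{-1}$:

$$\sum_{t\ge1}\delta^{t-1}\lambda_tB_t^2=-\sum_{t\ge1}\delta^{t-1}e_2^\top\Sigma^{-1}V_te_1 .$$

By (5), $V_te_1$ tends to $bG_t^0(b,-1)^\top$ for $t<N$, and to zero for $t\ge N$. Moreover,

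$$-e_2^\top\Sigma^{-1}\begin{pmatrix}b\\-1\end{pmatrix}=\frac{1+\rho kb}{\sigma_\eta^2k^2(1-\rho^2)}=\frac{\hat\beta(b)}{G_1^0}.$$

Taking limits and dropping the terms $t\ge N$ on the left, we obtain

$$\lambda_{\min}b^2\sum_{t<N}\delta^{t-1}\le b\,\hat\beta(b)\sum_{t<N}\delta^{t-1}\frac{G_t^0}{G_1^0}.$$

The left side is positive, so $\hat\beta(b)>0$. Using $G_t^0\le G_1^0$ again,

$$\lambda_{\min}b\le\hat\beta(b). \tag{A.10}$$

In case (a), (A.9) and (A.10) say that $b\ge4$ and $\varphi(b)\le0$. Then $\varphi$ has a root in $[4,\infty)$, contradicting Step 1. In case (b), $\hat\beta(b)\le1$, so they imply $4\lambda_{\min}\le\lambda_{\max}$, again a contradiction.

The original sequence was arbitrary, so the convergence is uniform over positive fixed points.

**Step 4: Bounds for a single period.**

Choose a compact interval $I\subset(0,4/\lambda_{\max})$ with $\beta$ in its interior. Call a date $s\ge2$ *regular* if $\bar B_{s-1}\in I$. At regular dates, (A.6) and Step 2 give $c\le Q_s\le K$ and $|w_s|\le K$. Hence (A.5) and (A.7) imply

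$$|g_s|\le\frac{K\nu}{G_{s-1}},\qquad 0\le G_{s-1}-G_s\le K\nu . \tag{A.11}$$

For bounds in the other direction, substitute $B_s=\bar B_{s-1}-g_s$ into (A.5):

$$g_s\,(G_{s-1}Q_s+\nu\lambda_s)=\nu\left(\lambda_s\bar B_{s-1}-\frac{R_s}{n_{s-1}}\right).$$

Since $|R_s|\le K$, there is a constant $s_0\ge2$ such that $g_s\ge c\nu/(G_{s-1}+\nu)$ at all regular dates $s\ge s_0$. At these dates, (6) gives

$$\frac1{G_s}-\frac1{G_{s-1}}\ge\frac{c\nu}{(G_{s-1}+\nu)^2}.$$

Consequently, at regular dates $s\ge s_0$,

$$G_{s-1}\ge\nu\implies G_{s-1}-G_s\ge c\nu, \tag{A.12}$$

$$G_{s-1}\le\nu\implies \frac1{G_s}-\frac1{G_{s-1}}\ge\frac c\nu. \tag{A.13}$$

For (A.12), note that $G_s\le G_{s-1}/(1+c\nu/G_{s-1})$, so the decline is at least $c\nu/(1+c)$.

**Step 5: The date $\tau$, and incentives before it.**

Let $\tau$ be the first date $t\ge1$ at which $G_t\le\nu$ or $\bar B_t\notin I$. By Step 3, $\tau\ge2$. Every date $2\le s\le\tau$ is regular and has $G_{s-1}>\nu$. So (A.12) implies that $\tau\le K/\nu$, and that

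$$G_{s-1}\ge c\nu(\tau-s+1)\qquad\text{for }s_0\le s\le\tau. \tag{A.14}$$

By (6) and (A.11),

$$\max_{1\le t\le\tau}|\bar B_t-\bar B_1|\le\sum_{s=2}^\tau\frac{K\nu}{s\,G_{s-1}}.$$

If $G_{s-1}\ge G_1/2$, the summand is at most $K\nu/s$, by Step 3. If $G_{s-1}<G_1/2$, then (A.11) forces $s\ge c/\nu\ge s_0$, and by (A.14) the summand is at most $K\nu/(\tau-s+1)$. The sum is therefore at most $K\nu\log(1/\nu)$. Hence

$$\bar B_t=\beta+o(1)\qquad\text{for }1\le t\le\tau. \tag{A.15}$$

In particular $\bar B_\tau\in I$, so it must be that $G_\tau\le\nu$. By (A.11), $\tau\ge c/\nu$.

Since $G$ is nonincreasing and $\tau\ge2s_0$, (A.14) extends to all $2\le s\le\tau$ with a smaller $c$. Then (A.11) gives $|g_s|\le K/(\tau-s+1)$. Together with (A.15), and Step 3 for $s=1$, this yields

$$|B_s-\beta|\le\frac K{\tau-s+1}+o(1)\qquad\text{for }1\le s\le\tau. \tag{A.16}$$

**Step 6: Incentives after $\tau$.**

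Let $J\equiv\lceil\nu^{-1/2}\rceil$. After date $\tau$, the average $\bar B_t$ moves by at most $K/\tau\le K\nu$ per period. So the dates $\tau+1,\dots,\tau+J$ are regular. By (A.13) and (5), $G_{\tau+j}\le K\nu/j$ and $L_{\tau+j}\le K\nu/j$ for $1\le j\le J$. As the loss is nonincreasing,

$$L_t\le\frac{K\nu}{\min\{t-\tau,\,J\}}\qquad\text{for all }t>\tau .$$

Since $\bar B_1>0$ and incentives are positive, $\bar B_t>0$ for all $t\ge1$. Hence $C_t>0$, and (A.3) gives

$$B_t\le \frac{KL_t}{\nu}\le \frac K{t-\tau}+K\sqrt\nu\qquad\text{for }t>\tau.$$

**Step 7: The loss, and the location of $\tau$.**

Consider dates $J\le s\le\tau-2J$. By (A.16), $B_t=\beta+o(1)$ for $s\le t\le s+J$. Later dates contribute at most $K\delta^J$ to $Q_s$. Using (A.15), we get

$$Q_s=\frac\beta{1-\delta}+o(1),\qquad w_s=\lambda_s\beta+o(1).$$

Also $n_{s-1}/n_s=1+o(1)$, and (A.11) and (A.14) give $G_s/G_{s-1}=1+o(1)$. Thus (A.7) becomes

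$$G_{s-1}-G_s=\nu\big[(1-\delta)^2\lambda_s^2+o(1)\big].$$

There are at most $3J$ other dates up to $\tau$. By (A.11), they contribute at most $KJ\nu=o(1)$ to the decline of $G$ from $G_1$. They also contribute $o(1)$ to $\nu S_t$. Summing, and using $\tau\le K/\nu$ and Step 3,

$$G_t=\frac{\mathcal L(\beta)}{\beta^2}\left(1-\frac{S_t}{T_\nu}\right)+o(1)\qquad\text{for }1\le t\le\tau .$$

Since $0<G_\tau\le\nu$, it follows that $S_\tau/T_\nu=1+o(1)$. With (A.16) and Step 6, this proves part 2.

By (5) and (A.15), $L_t=\beta^2G_t+o(1)$ for $1\le t\le\tau$, which proves part 1 at those dates. For $t>\tau$, both $L_t$ and $\max\{0,1-S_t/T_\nu\}$ lie between zero and their values at $\tau$, and those values are $o(1)$. This completes part 1. In case (a), $S_t=t$. ∎

### A.4. Proof of Proposition 3

Let $a_t\equiv\sum_{s=1}^tb_{ts}$ and $d_t\equiv\sum_{s=1}^tb_{ts}B_s$ be the loadings of $y_t$ on $\eta$ and $m\gamma$. Then $L_t\ge q(a_t,d_t)$, where

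$$q(a,d)\equiv\mathrm{Var}\big((a-1)\eta+d\,m\gamma\big)$$

is convex, nonnegative, and zero at $(1,0)$.

Write $\langle f\rangle\equiv(1-\delta)\sum_t\delta^{t-1}f_t$. Exchanging sums and using (2) gives $\langle a\rangle=\langle B\rangle$ and $\langle d\rangle=\langle B^2\rangle$. So $\langle d\rangle\ge\langle a\rangle^2$.

The point $(1,0)$ lies strictly below the parabola $d=a^2$. Hence the segment from $(\langle a\rangle,\langle d\rangle)$ to $(1,0)$ meets the parabola at some point $(b,b^2)$. The function $q$ is nonincreasing along this segment. By Jensen's inequality,

$$\langle L\rangle\ge q(\langle a\rangle,\langle d\rangle)\ge q(b,b^2)=\mathcal L(b)\ge\mathcal L(\beta^*).$$

The memoryless policy has $B_t=\beta^*$ at every date, and noise adds $(\beta^*)^2\nu$ to its static loss. ∎

### A.5. Proof of Proposition 5

When $\delta=0$, the fixed-point condition is $B_t=b_{tt}$. By (4) and the Sherman–Morrison formula, it says that $B_t$ is a root of

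$$p_t(B)\equiv B\,(h^\top V_{t-1}h+\nu)-h^\top V_{t-1}e_1,\qquad h\equiv(1,B)^\top .$$

Each $p_t$ is negative at zero and positive for large $B$. Choosing a positive root at each date in turn produces a positive fixed point, whose slopes are bounded by $\sigma_\eta/\sqrt\nu$.

Since $\varphi(4)<0$, the cubic $\varphi$ changes sign at some $b>4$. As $p_1(B)=\sigma_\eta^2\varphi(B)+\nu B$, we can choose $B_1\to b$. By (5) and (A.8), $p_2$ then converges to

$$G_1^0\,(B-b)(B^2-bB+b).$$

Because $b>4$, this polynomial has a simple root in $(0,b)$. Choose $B_2$ converging to that root, and choose any positive roots thereafter. Then $g_2$ has a nonzero limit. By (6), $G_2\to0$, and by (5), $L_2\to0$.

Finally, $\varphi(4)=64k^2+28\rho k+3$, which equals $-0.0344$ at $k=0.2$ and $\rho=-0.999$. ∎
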